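# How far memory can tune generalized Glauber dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized Glauber dynamics, introduced by Chen et al., uses a memory kernel to change the kinetics of a discrete system at fixed steady state. We determine how large this change can be. Consider any finite system in its steady state, and any kernel whose Laplace transform, made dimensionless by the attempt rates, is bounded by $m$. We prove that the correlation time of every observable lies between $1$ and $2+m^2$ times its value in the Markov chain with the same mean transition rates. The same bounds hold for the peak of the power spectrum. We construct examples in which this peak grows by a factor arbitrarily close to $1+m^2$, and others in which the correlation time grows by a factor of order $m^2$. For positive sums of exponentials, the optimal factor is exactly $1+m$. We also prove that, for every kernel, the displacement of an individual on a ring after a given number of moves has a moment generating function no larger than that of a simple random walk. No kernel can therefore produce a roaming probability above $1/2$, as is observed in mice.

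## I. Introduction

Maximum entropy models describe the states that a biological system visits, but leave its kinetics open. Chen et al. [1] proposed to fill this gap with generalized Glauber dynamics (GGD), in which discrete variables are coupled to harmonic oscillators. Eliminating the oscillators leaves a memory kernel and a colored noise, and preserves the steady state. With exponential kernels, GGD fitted the waiting times of mice moving among the four boxes of the Eco-HAB habitat.

Two features of the data resisted the fit. Box occupancies decorrelated more slowly than in the model. The mice also "roamed": they usually continued to the next box with probability above $1/2$. Chen et al. found a ceiling of $1/2$ for one individual with an exponential kernel, by averaging out the noise and keeping only the latest transition. They suggested memory between individuals and richer families of kernels as extensions. This raises the question of what any such extension could achieve.

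Earlier work addresses neighboring questions. Approximate theories of electron transfer add a solvent relaxation time to the inverse mean rate of a two-state system [2,3]. Renormalization arguments predict that short-range colored noise leaves critical dynamics unchanged [4]. For the generalized Langevin equation, there are rigorous convergence rates under assumptions on the kernel and potential [5,6], and a limit on acceleration [7]. Persistent two-step statistics are known to signal broken detailed balance in a hidden Markov chain [8]. That argument does not cover oscillator baths, whose momenta are a natural source of persistence.

Here we give bounds that hold for every energy function and system size, with examples that match them. To our knowledge, they are the first rigorous bounds of this kind for GGD. The additive law of [2,3] becomes an optimal many-body inequality for positive sums of exponentials. It fails for oscillating kernels, where the worst slowdown is quadratic in the memory strength. The ceiling of $1/2$ holds for all kernels and interactions, and extends to sequences of moves of any length.

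## II. Results

### A. The model and its Markovian counterpart

A configuration of $N$ individuals is a vector $\sigma$ in a finite subset of $\mathbb R^n$. Each individual is coded by $\pm1$ (Ising) or by a unit basis vector (Potts). The steady state $\pi>0$ is arbitrary.

A move $e=(\sigma,\sigma')$ changes one individual and has increment $\Delta_e=\sigma'-\sigma$. Its reverse $\bar e$ is also a move, with the same attempt rate $\mu_{\bar e}=\mu_e>0$. We assume that the moves connect all configurations.

A *kernel* is any function that an oscillator bath can produce,
$$\Gamma(t)=\int_{[0,\infty)}\cos(\omega t)\,\rho(d\omega),$$
where $\rho$ is a finite measure with values in the real positive semidefinite $n\times n$ matrices. This allows memory between states and between individuals. A *Prony kernel* is a finite sum $\sum_l A_le^{-\lambda_l|t|}$ with $A_l\succeq0$ and $\lambda_l>0$.

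Let $\xi$ be a centered stationary Gaussian process with covariance $\Gamma$, and draw $\sigma(0)\sim\pi$ independently. With $\phi(a)=1/(1+e^{-a})$, move $e$ occurs at rate $W_e=\mu_e\phi(a_e)$, where
$$a_e=\ln\frac{\pi(\sigma')}{\pi(\sigma)}-\frac12\Delta_e^\top\Gamma(0)\Delta_e+\Delta_e^\top\eta(t),\qquad \eta(t)=\xi(t)-\int_0^t\Gamma(t-t')\,d\sigma(t').\tag{1}$$
Equation (1) collects the Ising and Potts rules of [1] in one formula. The process $\sigma(t)$ is stationary (see Materials and Methods).

An observer who ignores memory measures the mean rates
$$\bar W_e=\mu_e\,\mathbb E\,\phi(a_e),\qquad \eta\sim\mathcal N(0,\Gamma(0)).$$
These define a Markov chain that is reversible for $\pi$, which we call the *mean-rate chain*.

For a nonconstant real observable $f(\sigma)$, let $C_f(t)$ be its connected autocorrelation, normalized to $C_f(0)=1$. A hat denotes the Laplace transform. We set
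$$\tau(f)=\limsup_{s\downarrow0}\hat C_f(s),\qquad \tau^*(f)=\sup_{\operatorname{Re}z>0}\operatorname{Re}\hat C_f(z).$$
The correlation time $\tau(f)$ equals $\int_0^\infty C_f\,dt$ whenever this integral converges. The quantity $2\tau^*(f)$ is the peak of the power spectrum. In the mean-rate chain the two times coincide, and we write $\bar\tau(f)$ for their value.

To measure the strength of memory, fix a matrix $D\succ0$ such that
$$\frac14\sum_{e\text{ from }\sigma}\mu_e\Delta_e\Delta_e^\top\preceq D\quad\text{for all }\sigma.\tag{2}$$
For Ising spins with attempt rates $\mu_i$ we take $D=\operatorname{diag}(\mu_i)$. For individuals on a ring of boxes we take $\frac34\mu_iI$ on the block of individual $i$. The *memory strength* is the operator norm bound
$$m=\sup_{\operatorname{Re}z>0}\big\|D^{1/2}\hat\Gamma(z)D^{1/2}\big\|\le\|D\|\int_0^\infty\|\Gamma(t)\|\,dt.$$
For Ising spins with attempt rate $\mu$ and self-memory $Ae^{-\lambda t}$, this gives $m=\mu A/\lambda$ for every $N$.

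### B. Memory slows a system by a bounded factor

**Theorem 1.** *If $m<\infty$, then every observable satisfies*
$$\bar\tau(f)\le\tau(f)\le\tau^*(f)\le K\,\bar\tau(f),\qquad K=1+m^2+\min(m,1).$$
*For Prony kernels, the same holds with $K=1+m$.*

The lower bound follows from a standard variational argument. The upper bound is the main result, proved in SI Section 1. It requires no bound on the interactions, so it applies equally to critical, metastable and glassy systems.

We can also compare GGD with ordinary Glauber dynamics ($\Gamma=0$), whose correlation times we denote by $\tau_0$.

**Corollary.** *Suppose $m<\infty$. Let $A_*=\max_e\Delta_e^\top\Gamma(0)\Delta_e$ and $\kappa=\operatorname{erfc}\sqrt{A_*/8}$. Then*
$$\tau_0(f)\le\tau(f)\le\frac K\kappa\,\tau_0(f).$$

In any family of systems with bounded $m$ and $A_*$, correlation times therefore scale with size and temperature exactly as in Glauber dynamics. In particular, the dynamic critical exponents defined by these times are the same. With bounded attempt rates, this covers every fixed integrable self-memory kernel. It is a rigorous lattice counterpart of the prediction in [4].

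### C. Oscillating kernels reach the quadratic bound

The term $m^2$ is necessary even without interactions. Take $N$ Ising spins with uniform $\pi$, unit attempt rates, and a shared kernel
$$\Gamma_{ij}(t)=\gamma(t)/N.\tag{3}$$
The memory strength is then $\sup|\hat\gamma|$. Let $M=N^{-1/2}\sum_i\sigma_i$.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following hold in model (3), for all $m>0$ and $\varepsilon>0$.*

*(a) For $\gamma(t)=me^{-|t|}$, the ratio $\tau(M)/\bar\tau(M)$ tends to $1+m$ as $N\to\infty$.*

*(b) For some $N$ and some kernel of strength at most $m$, $\ \tau^*(M)\ge(1+m^2-\varepsilon)\,\bar\tau(M)$.*

*(c) For some $N$ and some kernel of strength at most $m$, $\ \tau(M^2)\ge c\,m^2\,\bar\tau(M^2)$.*

The Prony constant is thus optimal. Over all systems, observables and kernels of strength at most $m$, we obtain
$$1+\max(m,m^2)\le\sup\frac{\tau^*}{\bar\tau}\le1+m^2+\min(m,1).\tag{4}$$
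The two sides differ by $\min(m^2,1)$.

The mechanism is a resonance. For the kernels we use, SI Section 2 shows that as $N\to\infty$,
$$\hat C_M(z)\to\hat C(z)=\Big[z+\frac1{1+\hat\gamma(z)}\Big]^{-1}.\tag{5}$$
This describes a capacitor discharging through the impedance $1+\hat\gamma$. Below a band of oscillator frequencies, the bath acts as an inductor with reactance of order $m$. The conductance $\operatorname{Re}(1+\hat\gamma)^{-1}$ is then of order $m^{-2}$, so $M$ oscillates and its energy $M^2$ decays slowly. Slow energy relaxation plays a similar role in inertial Langevin models with memory [9].

### D. No kernel generates roaming

Follow one individual, starting from a typical move, with all its moves in the steady state weighted equally. Let $\alpha_0,\alpha_1,\dots$ be its successive states.

**Theorem 3.** *Consider any kernel, with $m$ finite or infinite. If $w\ge0$ satisfies $w(\alpha,\beta)+w(\beta,\alpha)\le2$, then for every $\ell\ge1$,*
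$$\Big\langle\prod_{k=1}^\ell w(\alpha_{k-1},\alpha_k)\Big\rangle\le1.$$

On a ring of at least three boxes, let $S_\ell$ be the number of clockwise moves minus the number of counterclockwise moves. Choosing $w=1\pm\tanh\theta$ for the two directions gives
$$\langle e^{\theta S_\ell}\rangle\le(\cosh\theta)^\ell\qquad(\theta\in\mathbb R).\tag{6}$$
The limits $\theta\to\pm\infty$ and $\theta\to0$ yield
$$P(\ell\text{ successive moves share a direction})\le2^{1-\ell},\qquad\langle S_\ell^2\rangle\le\ell.$$
All three are equalities for an unbiased walker without memory. For $\ell=2$ we find that the roaming probability is at most $1/2$, whatever the kernel and the interactions.

Equation (6) is a bound of Carne–Varopoulos type [10] for a non-Markovian sequence. For independent, identically distributed $\alpha_k$, the inequality of Theorem 3 is due to Sah, Sawhney and Zhao [11]. Our proof (SI Section 3) uses the same type of weighted second-moment induction, with a resolvent inequality in place of independence.

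## III. Discussion

The two mismatches reported in [1] are of different kinds. Roaming above $1/2$ cannot be obtained by enlarging the family of kernels. The proof uses little about the bath: each move obeys detailed balance, and the evolution between moves preserves the steady state. A model of roaming must give up one of these properties, as lifted Markov chains do [12]. The theorem counts every move, so a detector that misses quick returns could report a larger value.

Collective slowing down can be fitted, but only with sufficiently strong memory. If an observable is $F>2$ times slower than in the mean-rate chain, then any GGD that reproduces it needs $m\ge\sqrt{F-2}$. A Prony kernel needs $m\ge F-1$. Since $F$ is defined from observed trajectories, this test can be applied before any kernel is inferred.

Some questions remain. We have not closed the gap in (4) or optimized the constant $c$. Our quadratic examples use memory shared between individuals, and we do not know whether self-memory suffices. Finally, Theorem 1 gives no upper bound for kernels with unbounded Laplace transform, such as slowly decaying power laws.

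## IV. Materials and Methods

### Markov embedding

A *finite bath* is a pair of real matrices $(\Lambda,V)$ with $\Lambda+\Lambda^\top\succeq0$ and $\Gamma(t)=V^\top e^{-\Lambda t}V$ for $t\ge0$. Prony kernels have a finite bath with $\Lambda$ diagonal. Finite sums $e^{-\delta t}\sum_lA_l\cos\omega_lt$, with $A_l\succeq0$ and $\delta\ge0$, have one with blocks $\left(\begin{smallmatrix}\delta&\omega_l\\-\omega_l&\delta\end{smallmatrix}\right)$.

Let $y$ follow the Ornstein–Uhlenbeck process with generator
$$B=-(\Lambda y)\cdot\nabla+\nabla\cdot\Lambda\nabla,$$
and let it jump to $y-V\Delta_e$ at move $e$. Then $\eta=V^\top y$ satisfies (1). The pair $(\sigma,y)$ is Markovian, with generator $L=B+J$, where
$$Ju=\sum_{e\text{ from }\sigma}\mu_e\phi(a_e)\,d_eu,\qquad d_eu=u(\sigma',y-V\Delta_e)-u(\sigma,y).$$

Let $\nu$ be the product of $\pi$ and the standard Gaussian law of $y$. The reversal $(e,y)\mapsto(\bar e,y-V\Delta_e)$ multiplies the density of $\nu$ by $e^{a_e}$ and changes the signs of $a_e$ and $d_eu$. Since $\phi(a)=e^a\phi(-a)$,
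$$\text{the flux measure }\ \mu_e\phi(a_e)\,\nu(\sigma,dy)\ \text{ is invariant under reversal.}\tag{7}$$
Hence $J$ is self-adjoint on $L^2(\nu)$, and it is bounded. As $B$ also preserves $\nu$, the process is stationary, and $P_t=e^{tL}$ is a contraction semigroup.

### Reduction to finite baths

Given any kernel, round the frequencies in the spectral representations of $\Gamma$ and $\xi$ to finite grids that become finer and wider. This gives finite baths with the same $\Gamma(0)$, hence the same mean rates. Their kernels converge to $\Gamma$ locally uniformly, and their noises converge to $\xi$ in mean square at each time. By dominated convergence, their Laplace transforms converge uniformly on $\operatorname{Re}z\ge s$, for each $s>0$.

A path on $[0,T]$ with moves $e_k$ at times $t_k$ has density
$$\pi(\sigma(0))\ \mathbb E_\xi\Big[\prod_kW_{e_k}(t_k^-)\,\exp\Big(-\int_0^T\sum_eW_e\,dt\Big)\Big].$$
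Because $\phi$ is bounded and Lipschitz, these densities converge pointwise. By Scheffé's lemma, the path laws converge in total variation. Stationarity passes to the limit, and $\hat C_f(z)$ converges for each $z$ with $\operatorname{Re}z>0$. The numbers of moves are dominated by one Poisson law, so they are uniformly integrable.

### Standard tools

We use three classical results.

1. *Gaussian Poincaré inequality* [13]. Under a standard Gaussian law, $\operatorname{Var}F\le\mathbb E|\nabla F|^2$.
2. *Sz.-Nagy's dilation theorem* [14]. A strongly continuous contraction semigroup on a Hilbert space is the compression of a strongly continuous unitary group on a larger space.
3. *Herglotz representation* [15]. Suppose $h$ is analytic with $\operatorname{Re}h\ge0$ on $\operatorname{Re}z>0$, is real for $z>0$, and $zh(z)$ stays bounded as $z\to+\infty$. Then $h(z)=\int z(z^2+\omega^2)^{-1}\rho(d\omega)$ for a finite positive measure $\rho$. Thus $h$ is the Laplace transform of a scalar kernel.

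## References

1. X. Chen, M. Winiarski, A. Puścian, E. Knapska, A. M. Walczak, T. Mora, *Generalized Glauber dynamics for inference in biology*, arXiv:2208.03483.
2. L. D. Zusman, Chem. Phys. **49**, 295 (1980).
3. H. Sumi, R. A. Marcus, J. Chem. Phys. **84**, 4894 (1986).
4. J. Bonart, L. F. Cugliandolo, A. Gambassi, *Critical Langevin dynamics of the O(N)-Ginzburg-Landau model with correlated noise*, arXiv:1109.4107.
5. M. Ottobre, G. A. Pavliotis, *Asymptotic analysis for the generalized Langevin equation*, arXiv:1003.4203.
6. G. A. Pavliotis, G. Stoltz, U. Vaes, *Scaling limits for the generalized Langevin equation*, arXiv:2007.16087.
7. G. Brigati, F. Lörler, L. Wang, *Hypocoercivity meets lifts*, arXiv:2412.10890.
8. D. J. Skinner, J. Dunkel, *Improved bounds on entropy production in living systems*, arXiv:2011.08765.
9. R. R. Netz, arXiv:2601.09861.
10. T. K. Carne, Bull. Sci. Math. **109**, 399 (1985); N. Th. Varopoulos, *ibid.* **109**, 225 (1985).
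11. A. Sah, M. Sawhney, Y. Zhao, *Paths of given length in tournaments*, arXiv:2012.00262.
12. P. Diaconis, S. Holmes, R. M. Neal, Ann. Appl. Probab. **10**, 726 (2000).
13. D. Bakry, I. Gentil, M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators* (Springer, 2014).
14. B. Sz.-Nagy, C. Foias, H. Bercovici, L. Kérchy, *Harmonic Analysis of Operators on Hilbert Space* (Springer, 2010), Ch. I.
15. N. I. Akhiezer, *The Classical Moment Problem* (Oliver & Boyd, 1965), Ch. 3.

# Supplementary information

## 1. Derivation of the bounds on correlation times

We work with a finite bath until the final step. Inner products are those of $L^2(\nu)$, antilinear in the first argument. The symbols $\mathbb E$, $\operatorname{Var}$ and $\operatorname{Cov}$ refer to the Gaussian variable $y$. We abbreviate $\phi_e=\phi(a_e)$ and $\phi'_e=\phi_e(1-\phi_e)$. In sums over moves, $\sigma$ is the starting point of $e$.

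### A. Energy balance

Let $f$ have mean zero and variance one. Fix $z$ with $s=\operatorname{Re}z>0$, and set
$$u=(z-L)^{-1}f,\qquad u_\sigma=u(\sigma,\cdot),\qquad\bar u(\sigma)=\mathbb Eu_\sigma.$$
Then $\hat C_f(z)=\langle f,u\rangle=\langle f,\bar u\rangle$. We also write
$$m_s=\sup_{\omega\in\mathbb R}\|D^{1/2}\hat\Gamma(s+i\omega)D^{1/2}\|.$$

By (7), the Dirichlet form of the moves is
$$\mathcal E(w,u)=\langle w,-Ju\rangle=\frac12\sum_e\pi(\sigma)\mu_e\,\mathbb E\big[\phi_e\,(d_ew)^*\,d_eu\big].$$
On functions of $\sigma$ alone, it is the Dirichlet form of the mean-rate chain. We call the generator of that chain $\bar L$, so that $\bar\tau(f)=\langle f,(-\bar L)^{-1}f\rangle$.

Pair the equation $(z-L)u=f$ first with $\bar u$ and then with $u$. Using $\langle\bar u,Bu\rangle=0$ and taking real parts, we find
$$\operatorname{Re}\hat C_f(z)=s\|\bar u\|^2+Q,\qquad Q:=\operatorname{Re}\mathcal E(\bar u,u)=\mathcal E(u,u)+R,\tag{S1}$$
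where
$$R=s\|u-\bar u\|^2+\operatorname{Re}\langle u,-Bu\rangle\ge0.$$

Give each move the weight $c_e=\pi(\sigma)\bar W_e=c_{\bar e}$, and put $\|x\|_c^2=\frac12\sum_ec_e|x_e|^2$. Define
$$v_e=\bar u(\sigma')-\bar u(\sigma),\qquad p_e=\frac{\mathbb E[\phi_e\,d_eu]}{\mathbb E\phi_e},\qquad r_e=v_e-p_e.$$
The definitions and Jensen's inequality give
$$\|v\|_c^2=\mathcal E(\bar u,\bar u),\qquad\operatorname{Re}\langle v,p\rangle_c=Q,\qquad\|p\|_c^2\le\mathcal E(u,u)\le Q.\tag{S2}$$
Our aim is to bound $\|v\|_c^2$ by a multiple of $Q$, for which we must control $r$.

### B. Bias of the bath at a transition

Set
$$G_e=\pi(\sigma)\mu_e\frac{|\operatorname{Cov}(\phi_e,u_\sigma)|^2}{\mathbb E\phi_e'^2},\qquad Y=\frac14\sum_eG_e.$$

**Lemma 1.** $\|r\|_c^2\le Y$.

*Proof.* Let $\beta_e=\operatorname{Cov}(\phi_e,u_\sigma)/\mathbb E\phi_e$. By (7),
$$p_e=(\bar u(\sigma')+\beta_{\bar e})-(\bar u(\sigma)+\beta_e),$$
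so $r_e=\beta_e-\beta_{\bar e}$. Moreover $c_e|\beta_e|^2=\theta_eG_e$, with $\theta_e=\mathbb E\phi_e'^2/\mathbb E\phi_e$.

Let $\mathbb E_e$ denote expectation under the Gaussian law reweighted by $\phi_e$. Then $\theta_e=\mathbb E_e[\phi_e(1-\phi_e)^2]$. Reversal exchanges $\phi$ and $1-\phi$, so (7) gives $\theta_{\bar e}=\mathbb E_e[(1-\phi_e)\phi_e^2]$. Hence
$$\theta_e+\theta_{\bar e}=\mathbb E_e[\phi_e(1-\phi_e)]\le\tfrac14.$$
By Cauchy–Schwarz,
$$c_e|r_e|^2\le\big(\sqrt{\theta_eG_e}+\sqrt{\theta_{\bar e}G_{\bar e}}\big)^2\le\tfrac14(G_e+G_{\bar e}).$$
Summing over $e$ proves the lemma. ∎

### C. General kernels

The bath may have no damping, in which case its generator gives no control on derivatives in $y$. We obtain this control by commuting the gradient with the semigroup, as in Bakry–Émery theory [13]. Since $f$ does not depend on $y$, the whole gradient is created by the moves.

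**Lemma 2.** $Y\le m_s^2\,\mathcal E(u,u)$.

*Proof. Step 1: the gradient.* For a function $w(\sigma,y)$, define the vector field
$$j[w]=\sum_{e\text{ from }\sigma}\mu_e\phi_e'\,\Delta_e\,d_ew.$$
Direct differentiation gives
$$\nabla Jw=J\nabla w+Vj[w],\qquad\nabla e^{tB}=e^{-t\Lambda^\top}e^{tB}\nabla.$$
The operator $J$ is bounded on the space of bounded functions with bounded continuous gradient. The Dyson series therefore shows that $P_tf$ belongs to this space. Differentiating Duhamel's formula, with $\nabla f=0$, gives a linear integral equation for $\nabla P_tf$ whose solution is
$$\nabla P_tf=\int_0^te^{-t'\Lambda^\top}V\,P_{t'}\,j[P_{t-t'}f]\,dt'.$$
The right side is bounded by a constant times $t$, so we may take Laplace transforms. As $\Gamma(t)$ is symmetric,
$$g:=V^\top\nabla u=\int_0^\infty e^{-zt}\,\Gamma(t)\,P_t\,j[u]\,dt.$$
Here $P_t$ acts on each component. Dilate $P_t$ to a unitary group. By the spectral theorem, the dilated integral acts as multiplication by $\hat\Gamma(z+i\omega)$ at spectral parameter $\omega$. Therefore
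$$\|D^{1/2}g\|\le m_s\,\|D^{-1/2}j[u]\|.\tag{S3}$$

*Step 2: the source.* By (2) and Cauchy–Schwarz, at each point
$$|D^{-1/2}j[u]|^2\le4\sum_{e\text{ from }\sigma}\mu_e\phi_e'^2|d_eu|^2.$$
Integrate against $\nu$, and write $\phi_e'^2=\phi_e\cdot\phi_e(1-\phi_e)^2$. By (7), the second factor can be replaced by its average with its reversed value. That average is $\frac12\phi_e(1-\phi_e)\le\frac18$. Thus
$$\|D^{-1/2}j[u]\|^2\le\mathcal E(u,u).\tag{S4}$$

*Step 3: the covariance.* If $V\Delta_e=0$, then $G_e=0$. Otherwise $\phi_e$ depends only on the coordinate of $y$ along $V\Delta_e$. Average $u_\sigma$ over the other coordinates, and apply the one-dimensional Poincaré inequality to both functions:
$$|\operatorname{Cov}(\phi_e,u_\sigma)|^2\le\Big(|V\Delta_e|^2\,\mathbb E\phi_e'^2\Big)\frac{\mathbb E|\Delta_e^\top g(\sigma,\cdot)|^2}{|V\Delta_e|^2}.$$
Summing and using (2) gives $Y\le\|D^{1/2}g\|^2$. Equations (S3) and (S4) complete the proof. ∎

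### D. Prony kernels

**Lemma 3.** *If $\Lambda=\operatorname{diag}(\lambda_l)$, then $Y\le m_sR$.*

*Proof.* The Hermite polynomial with multi-index $(k_l)\ne0$ is an eigenfunction of $-B$ with eigenvalue $\sum_lk_l\lambda_l$, and
$$\frac1{s+\sum_lk_l\lambda_l}\le\sum_l\frac{k_l}{s+\lambda_l}.$$
Let $R_\sigma=s\operatorname{Var}u_\sigma+\mathbb E[u_\sigma^*(-B)u_\sigma]$, so that $R=\sum_\sigma\pi(\sigma)R_\sigma$. For smooth $F$ with bounded gradient, Cauchy–Schwarz in the Hermite basis gives
$$|\operatorname{Cov}(F,u_\sigma)|^2\le R_\sigma\,\mathbb E\big[(\nabla F)^\dagger(s+\Lambda)^{-1}\nabla F\big].$$

Fix $\sigma$, let sums run over moves from $\sigma$, and take
$$F=\sum_e\mu_et_e\phi_e,\qquad t_e=\frac{\operatorname{Cov}(\phi_e,u_\sigma)}{\mathbb E\phi_e'^2}.$$
Then $\operatorname{Cov}(F,u_\sigma)=H$, where $H=\sum_e\mu_e|t_e|^2\,\mathbb E\phi_e'^2=\sum_eG_e/\pi(\sigma)$.

We have $\nabla F=V\chi$ with $\chi=\sum_e\mu_et_e\phi_e'\Delta_e$. As in Step 2 above, $\mathbb E|D^{-1/2}\chi|^2\le4H$. Since $V^\top(s+\Lambda)^{-1}V=\hat\Gamma(s)$, we obtain $H^2\le4m_sHR_\sigma$. Thus $H/4\le m_sR_\sigma$, and averaging over $\sigma$ proves the lemma. ∎

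### E. Proof of Theorem 1

Lemmas 1 and 2 give $\|r\|_c^2\le m_s^2Q$. Using (S2), we expand $\|v\|_c^2$ in two ways:
$$\|v\|_c^2=2Q-\|p\|_c^2+\|r\|_c^2\le(2+m_s^2)\,Q,$$
$$\|v\|_c^2=Q+\operatorname{Re}\langle p,r\rangle_c+\|r\|_c^2\le(1+m_s+m_s^2)\,Q.$$
For a Prony kernel, Lemmas 1 and 3 and (S1) give
$$\|v\|_c^2\le\Big(\sqrt{\mathcal E(u,u)}+\sqrt{m_sR}\Big)^2\le(1+m_s)\,Q.$$
Let $K_s$ be the constant of Theorem 1 with $m_s$ in place of $m$. In both cases we have shown
$$\mathcal E(\bar u,\bar u)\le K_sQ\le K_s\operatorname{Re}\hat C_f(z).\tag{S5}$$
Cauchy–Schwarz for the form $\mathcal E$ gives $|\hat C_f(z)|^2=|\langle f,\bar u\rangle|^2\le\bar\tau(f)\,\mathcal E(\bar u,\bar u)$. Hence
$$\operatorname{Re}\hat C_f(z)\le K_s\,\bar\tau(f).\tag{S6}$$

For the lower bound, take $z=s$ and $w=(s-\bar L)^{-1}f$. Since $w$ depends only on $\sigma$,
$$\langle w,f\rangle=s\langle w,u\rangle+\mathcal E(w,u).$$
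We also have $s\|w\|^2+\mathcal E(w,w)=\langle w,f\rangle$ and $s\|u\|^2+\mathcal E(u,u)\le\hat C_f(s)$. Cauchy–Schwarz now gives
$$\hat C_f(s)\ge\langle f,(s-\bar L)^{-1}f\rangle.\tag{S7}$$

At fixed $z$, both $m_s$ and $\hat C_f(z)$ converge under the approximation in Materials and Methods, while $\bar L$ does not change. Thus (S6) and (S7) hold for every kernel. Using $m_s\le m$ in (S6), and letting $s\downarrow0$ in (S7), proves the theorem. ∎

### F. Proof of the corollary

Write $a_e=a+x$, where $a=\ln[\pi(\sigma')/\pi(\sigma)]$ and $x\sim\mathcal N(-A/2,A)$ with $A\le A_*$. The function $\phi(a+x)$ is concave in $e^x$, and $\mathbb Ee^x=1$. It is also at least $\phi(a)\min(1,e^x)$, and $\mathbb E\min(1,e^x)=\operatorname{erfc}\sqrt{A/8}$. Therefore
$$\kappa\,\mu_e\phi(a)\le\bar W_e\le\mu_e\phi(a).$$
The same inequalities relate the Dirichlet forms of the two reversible chains. It follows that $\tau_0\le\bar\tau\le\tau_0/\kappa$, and Theorem 1 applies. ∎

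## 2. Construction of the extremal examples

### A. The limit of many spins

**Lemma 4.** *In model (3), suppose $\gamma(t)=b^\top e^{-\Lambda t}b$ with $\Lambda+\Lambda^\top=2\delta I$ and $\delta>0$. Let $C(t)$ be the function whose transform appears in (5). As $N\to\infty$, the transforms $\hat C_M$ and $\hat C_{M^2}$ converge to those of $C$ and $C^2$, uniformly on $\operatorname{Re}z>0$. Moreover $\bar\tau(M)\to1$ and $\bar\tau(M^2)\to\frac12$.*

*Proof.* Put $x=(M,y)$, $\mathbf k=(1,-b)$ and $\epsilon_i=-2\sigma_i/\sqrt N$. Flipping spin $i$ sends $x$ to $x+\epsilon_i\mathbf k$, at rate $\phi(a_i)$ with
$$a_i=\epsilon_i\,b\cdot y-2\gamma(0)/N.$$
In the mean-rate chain, the spins flip independently at a rate $\bar W\to\frac12$. Its spectral gap is $2\bar W$. The functions $M$ and $M^2-1$ are eigenfunctions with decay rates $2\bar W$ and $4\bar W$, which gives the limits of $\bar\tau$.

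From $\phi(a)=\frac12+\frac a4+O(|a|^3)$ we obtain
$$\sum_i\phi(a_i)\epsilon_i=-\mathbf k\cdot x+O(N^{-1/2}),\qquad\frac12\sum_i\phi(a_i)\epsilon_i^2=1+O(N^{-1/2}),$$
with errors measured in $L^4(\nu)$. Hence, on polynomials in $x$ of degree at most two with bounded coefficients, $L$ agrees up to $O(N^{-1/2})$ in $L^2(\nu)$ with
$$L_\infty=B-(\mathbf k\cdot x)\,\mathbf k\cdot\nabla_x+(\mathbf k\cdot\nabla_x)^2.$$
The same holds for the adjoints, in which $\Lambda$ is replaced by $\Lambda^\top$.

The operator $L_\infty$ generates an Ornstein–Uhlenbeck process with standard Gaussian steady state. Its drift matrix is $\Lambda_\infty=(0\oplus\Lambda)+\mathbf k\mathbf k^\top$, whose symmetric part is positive definite. By the Sherman–Morrison formula, the first diagonal entry of $(z+\Lambda_\infty)^{-1}$ is
$$\frac1z-\frac{z^{-2}}{1+z^{-1}+\hat\gamma(z)}=\hat C(z).$$
So $M$ has autocorrelation $C$ in this process. By Wick's formula, $M^2$ has normalized autocorrelation $C^2$.

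It remains to compare the resolvents. Let $f=M$ or $M^2-1$, and $u=(z-L)^{-1}f$. By (S1) and (S6), $Q$ is bounded uniformly in $N$ and $z$. The Gaussian Poincaré inequality gives $\delta\|u-\bar u\|^2\le R\le Q$. Since $\bar u$ has mean zero, (S5) gives $2\bar W\|\bar u\|^2\le KQ$. Thus $\|u\|$ is uniformly bounded.

Let $w=(z^*-L_\infty^\dagger)^{-1}f$. This is a polynomial of degree at most two. Its coefficients are bounded uniformly in $z$, because $e^{-t\Lambda_\infty}$ decays exponentially. Therefore $(z^*-L^\dagger)w=f+O(N^{-1/2})$, and pairing with $u$ gives
$$\langle f,u\rangle=\langle w,f\rangle+O(N^{-1/2}).$$
The first four moments of $M$ converge to their Gaussian values. So $\langle w,f\rangle$ converges, uniformly in $z$, to the Gaussian value of $\langle f,(z-L_\infty)^{-1}f\rangle$. Dividing by $\|f\|^2$ completes the proof. ∎

### B. A band of oscillators

The function $\psi(w)=\sqrt{w^2+1}-w=e^{-\operatorname{arsinh}w}$ maps the right half-plane into the right half of the unit disk. It continues analytically to $\mathbb C\setminus[-i,i]$. Set
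$$h(z)=\psi(z+2/z),\qquad\hat\gamma(z)=m\,h(z/\lambda),\quad\lambda>0.\tag{S8}$$
Since $zh(z)\to\frac12$ at infinity, the Herglotz representation shows that (S8) defines a kernel. Its strength is at most $m$. We need two properties of $h$:

- As $z\to i$ from the right half-plane, $h(z)\to i$.
- The function $h$ is analytic near $i/2$, and $h(i/2)=iX$ with $X=(7-3\sqrt5)/2>0$.

To apply Lemma 4, replace $\gamma$ by $(1-\delta)e^{-\delta t}\tilde\gamma(t)$, where $\tilde\gamma$ is a finite cosine approximation from Materials and Methods. As the frequency grid is refined, the new transform converges to $(1-\delta)\hat\gamma(z+\delta)$ uniformly on $\operatorname{Re}z\ge0$. Take $\delta$ small, and then the grid fine. The new kernel satisfies the hypothesis of Lemma 4 and has strength at most $m$. At any prescribed point with $\operatorname{Re}z>0$, it changes $\hat C(z)$ by as little as we wish.

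### C. Proof of Theorem 2

(a) Lemma 4 applies with $\Lambda=1$ and $b=\sqrt m$, and (5) gives $\hat C(0)=1+m$.

(b) Take $\lambda=m/(1+m^2)$ in (S8). As $z\to i\lambda$,
$$\frac1{\hat C(z)}\to i\lambda+\frac1{1+im}=\frac1{1+m^2}.$$
Fix $z$ in the right half-plane close to $i\lambda$. Replace the kernel as above, and take $N$ large in Lemma 4.

(c) Take $\lambda=2/(mX)$ and $z=\lambda(i/2+1/m)$. As $m\to\infty$,
$$z=\frac i{mX}+\frac2{m^2X},\qquad\frac1{1+\hat\gamma(z)}=\frac1{imX+O(1)}=-\frac i{mX}+O(m^{-2}).$$
The leading terms cancel in (5). Thus $|\hat C(z)|\ge c_1m^2$ for $m\ge m_0$, with absolute constants $c_1,m_0>0$. After halving $c_1$, this also holds for the replaced kernel. By Cauchy–Schwarz,
$$\int_0^\infty C(t)^2\,dt\ge2\operatorname{Re}z\;|\hat C(z)|^2\ge\frac{4c_1^2}X\,m^2.$$
Lemma 4 gives $\tau(M^2)/\bar\tau(M^2)\to2\int_0^\infty C^2\,dt$, which proves the claim for $m\ge m_0$. For $m<m_0$, take $\gamma=0$ and $c\le m_0^{-2}$. ∎

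## 3. Derivation of the bound on roaming

Start with a finite bath. Write $x=(\sigma,y)$, and let $x^e$ be the state after move $e$. In this section, $e$ ranges only over moves of the tagged individual, and $w(e)$ is the weight of its change of state. Define the flux average
$$[F]=\frac{\int\sum_eW_e(x)F(x,e)\,d\nu}{\int W_{\rm tot}\,d\nu},\qquad W_{\rm tot}=\sum_eW_e.$$
This is the average over a typical move. By (7), it is invariant under $(x,e)\mapsto(x^e,\bar e)$.

### A. A resolvent inequality

Let $F$ be bounded and real. Let $U(x)$ be the expected value of $F$ at the next tagged move, starting from $x$, with value zero if there is no such move. We claim that
$$[U(x)^2]\le[U(x)F(x,e)].\tag{S9}$$

Let $L_0$ be the generator with the tagged moves removed. It preserves $\nu$, so $\langle U',-L_0U'\rangle\ge0$ for real $U'$ in its domain. Let $U_s$ be defined like $U$, with a discount at rate $s>0$. By the Feynman–Kac formula,
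$$(s+W_{\rm tot}-L_0)\,U_s=\sum_eW_eF(\cdot,e).$$
Pairing with $U_s$ gives $[U_s^2]\le[U_sF]$. Letting $s\downarrow0$ proves (S9) by bounded convergence.

### B. Proof of Theorem 3

Let $U_\ell(x)$ be the expected product of the weights of the next $\ell$ tagged moves, with $U_0=1$. Put
$$I_\ell=[w(e)\,U_\ell(x^e)^2]=[w(\bar e)\,U_\ell(x)^2].$$
By the Markov property, $U_\ell$ is the function $U$ associated with $F=w(e)U_{\ell-1}(x^e)$. Equation (S9) gives
$$2[U_\ell(x)^2]\le2[w(e)\,U_\ell(x)\,U_{\ell-1}(x^e)]\le[w(e)\,U_\ell(x)^2]+I_{\ell-1}.$$
Since $w(\bar e)\le2-w(e)$, it follows that $I_\ell\le I_{\ell-1}$. Also $I_0=\frac12[w(e)+w(\bar e)]\le1$. By Cauchy–Schwarz,
$$\Big\langle\prod_{k=1}^\ell w(\alpha_{k-1},\alpha_k)\Big\rangle=[w(e)\,U_{\ell-1}(x^e)]\le\sqrt{I_0I_{\ell-1}}\le1.$$

For a general kernel, sum the products of weights over all sequences of $\ell$ consecutive tagged moves that start in $[0,1]$ and end by time $T$. For each approximating finite bath, the expectation of this sum is at most the expected number of tagged moves in $[0,1]$. The sum is bounded by $2^\ell$ times that number of moves. Convergence in total variation and uniform integrability therefore carry the inequality to the limit. Letting $T\to\infty$ completes the proof by monotone convergence. ∎
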